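# A Dynamic Allocation Policy for Robust Ranking and Selection within a Dimension-Free Budget Factor of the Bellman Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bayesian selection of the alternative with the largest worst-case mean, among $k$ alternatives and $m$ input scenarios. The optimal allocation of $T$ simulation replications solves a Bellman equation with $km$ coupled components. We construct a policy that uses $O(\varepsilon^{-26}T)$ replications and whose probability of correct selection is at least the Bellman optimum at budget $T$, minus $\varepsilon$. The implied constant is absolute. The guarantee holds for all $k$, $m$ and $T$, and for arbitrary continuous priors and output distributions that are independent across alternative-scenario pairs. The policy only solves optimal stopping problems for single pairs, and it runs in polynomial time in the Gaussian and Bernoulli models. The existing one-step-ahead policy has no such guarantee.

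**Keywords:** Simulation optimization, Robust ranking and selection, Stochastic control, Bayesian, Approximation algorithm.

## 1. Introduction

Designs for complex stochastic systems are usually compared by simulation. Replications are expensive, so a limited budget has to be divided with care. The input distributions are also estimated from data, and several of them may be plausible. Robust ranking and selection (R&S) treats each plausible distribution as a scenario and looks for the alternative whose worst scenario is best (Fan et al., 2020).

Several allocation procedures are available for this problem. Gao et al. (2017) and Wan et al. (2024) derive large-budget allocation ratios. Li et al. (2025) prove exponential decay of the error for a procedure that concentrates on $k+m-1$ pairs. In the bandit literature, Garivier et al. (2016) treat the fixed-confidence problem and Li et al. (2026) give fixed-budget bounds in terms of the gaps between means. None of these results compares a procedure with the best dynamic policy at a given budget.

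The work closest to ours is Xiao and Wei (2023). Following Peng et al. (2018), they write robust R&S as a Bayesian stochastic control problem. Their motivation is the low-confidence regime, where means are close, noise is large and the budget is small. Because the Bellman equation is too large to solve, they propose a one-step-ahead policy, RAODA, and analyze it as the budget tends to infinity. This leaves their motivating question open: can a tractable policy provably compete with the solution of the Bellman equation at finite budgets?

We show that it can. Let $V^*(T)$ be the optimal probability of correct selection (PCS) with $T$ replications. Our policy attains

$$\mathrm{PCS}\ \ge\ V^*(T)-\varepsilon\qquad\text{with at most } C\varepsilon^{-26}T\text{ replications},$$

where $C$ does not depend on $k$, $m$, $T$, the priors or the output distributions. To our knowledge, this is the first finite-budget guarantee for robust R&S relative to the Bellman optimum.

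Constant-factor guarantees are known for related problems with a single layer. They include budgeted learning with an expected-reward objective (Guha & Munagala, 2008; Goel et al., 2009), finding a minimizer by exact queries (Al-Thani & Nagarajan, 2025), and the number of mistakes of Thompson sampling (Sellke & Valiant, 2026). The new difficulty here is that each alternative is itself an $m$-dimensional control problem. It is a noisy version of series-system testing (Butterworth, 1972), and it must be solved for events of probability about $1/k$.

We borrow several ideas. Doubling phases come from minimum-latency problems (Im et al., 2016). Searching over scales within a phase comes from Jiang et al. (2020) and Ghuge et al. (2022). Multiplicative one-arm criteria appear in Denardo et al. (2007), and weighting by inverse posterior probability appears in Agrawal and Goyal (2013). The last step is an energy-increment argument, as in Frieze and Kannan (1999).

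Section 2 states the model and Section 3 defines the policy. Section 4 proves the guarantee. Section 5 treats computation and compares the policy with RAODA, and Section 6 concludes.

## 2. Problem Formulation

Alternative $i\in\{1,\dots,k\}$ has unknown mean performance $\mu_{i,d}$ in scenario $d\in\{1,\dots,m\}$. Its worst-case performance and the best alternative are

$$v_i=\min_d\mu_{i,d},\qquad Y=\arg\max_i v_i .$$

The $n$-th replication of the pair $(i,d)$ reveals an output $X_{i,d,n}$ in a standard Borel space.

**Assumption 1.** The $km$ random elements $(\mu_{i,d},X_{i,d,1},X_{i,d,2},\dots)$ are independent, and their laws are known.

This covers any product prior with conditionally i.i.d. outputs, with known or unknown variances. It also allows serial dependence within a pair. A replication that costs $c$ units can be modeled by placing $c-1$ blank outputs before it.

**Assumption 2.** Each $\mu_{i,d}$ has a continuous distribution function.

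Hence $Y$ is almost surely unique. A policy chooses pairs sequentially, possibly at random, and then selects an alternative $I$. The value of the stochastic control problem is

$$V^*(T)=\sup\{\mathrm P(I=Y):\text{ the policy uses at most }T\text{ replications}\}. \tag{1}$$

Xiao and Wei (2023) fix the selection rule and maximize a lower bound on the PCS, so their value is at most (1).

We use the following standard fact throughout (compare Theorem 1 of Xiao & Wei, 2023). Under any policy, the pairs remain independent given the data, and each has its conditional law given its own revealed outputs. Several procedures may read the same output sequences, with stored outputs reused. Running them one after another is again a policy, so the fact also applies to their combined data.

The letter $C$ denotes absolute constants that may change from line to line.

## 3. Efficient Dynamic Allocation Policy

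We first treat one alternative and one threshold $x$, and drop the index $i$. The current posterior serves as the prior, and the unread outputs are renumbered from 1. Define

$$A=\{\min_d\mu_d\ge x\},\qquad p=\mathrm P(A),\qquad q_d(n)=\mathrm P(\mu_d\ge x\mid X_{d,1},\dots,X_{d,n}).$$

After $n_d$ replications of each scenario $d$, the posterior probability of $A$ is $\prod_d q_d(n_d)$.

Fix a *level* $\alpha\in(0,1/2]$, a price $\nu>0$ and a horizon $t$. For $n<t$ and $q_d(n)>0$, the *one-pair problem* is

$$c_d(n)=\min_{n<\tau\le t}\mathrm E\left[\Big(\frac{q_d(\tau)}{q_d(n)}\Big)^{\alpha}+\nu\sum_{j=n}^{\tau-1}\Big(\frac{q_d(j)}{q_d(n)}\Big)^{\alpha}\ \middle|\ X_{d,1},\dots,X_{d,n}\right], \tag{2}$$

where $\tau$ ranges over stopping times of scenario $d$ alone. Put $J_d(n)=\min\{1,c_d(n)\}$, with $J_d(n)=1$ if $n\ge t$ or $q_d(n)=0$. Writing $r=q_d(n+1)/q_d(n)$ for the one-step ratio, backward induction gives

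$$c_d(n)=\nu+\mathrm E[r^\alpha J_d(n+1)\mid X_{d,1},\dots,X_{d,n}]. \tag{3}$$

The policy needs only a deterministic approximation $\hat c_d(n)$ with $|\hat c_d(n)-c_d(n)|\le\nu/4$. A *run* of scenario $d$ keeps sampling it while $n_d<t$ and $\hat c_d(n_d)<1$. A run may be empty, and it uses at most $t$ replications.

Let $T$ be a power of two and let $0<\zeta\le 1/8$. Set

$$B=T/\zeta^2,\qquad \delta=\zeta^2/256,\qquad K=2^{30}\zeta^{-5},$$

and let $\alpha_0$ be the largest power of two with $1/\alpha_0\ge\log(8B)$.

---
**SCREEN Procedure** (one alternative, one threshold)

**Initialize:** $W=1/(Bp)$, with the convention $1/0=\infty$.

**For** $t=1,2,4,\dots,T$:

1. If $W>1$, stop.
2. Carry out *phase* $t$. For $\alpha=\alpha_0,2\alpha_0,\dots,1/2$, and within each level for $d=1,\dots,m$, perform a run of scenario $d$ with horizon $t$ and price $\nu=\delta/t$. The phase ends in one of three ways.
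   - It is *cut off* as soon as the posterior probability of $A$ is at most $t/(8B)$, even during a run.
   - Otherwise, it *times out* if, at the end of a run, it has used at least $Kt$ replications.
   - Otherwise, it is *completed* after its last run.
3. Let $p_t$ be the posterior probability of $A$, and add $t/(Bp_t)$ to $W$.

---

Low levels respond mainly to very large drops in the probability of $A$, and high levels also respond to moderate changes. The account $W$ charges each phase in inverse proportion to that probability, so unpromising alternatives are abandoned early.

We now return to all $k$ alternatives. Fix an integer $L\ge2$ and let $F(x)=\mathrm P(\max_i v_i<x)$ under the prior. Choose thresholds $x_1<\dots<x_{L-1}$ such that

$$\big|L\sqrt{F(x_\ell)}-\ell\big|\le 1/3. \tag{4}$$

Let $b_i=\#\{\ell:v_i\ge x_\ell\}$, and let $\hat Y$ be the smallest maximizer of $b_i$. Write $p_{i,\ell}$ for the posterior probability of $\{v_i\ge x_\ell\}$, with $p_{i,0}=1$ and $p_{i,L}=0$. The posterior law of $\hat Y$ is

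$$w(i)=\sum_{b=0}^{L-1}(p_{i,b}-p_{i,b+1})\prod_{j<i}(1-p_{j,b})\prod_{j>i}(1-p_{j,b+1}). \tag{5}$$

---
**Robust Multiscale Allocation (RMA) Procedure**

**Input:** $L$ and a power of two $T$. Set $\zeta=L^{-3}$.

**Repeat for $L^3$ rounds:** Call SCREEN for every alternative $i$ and threshold $x_\ell$. Each call starts from the posterior at the beginning of the round and sees only the outputs that it requests. Pool all outputs at the end of the round.

**Budget:** Halt early if the number of requests would exceed $2^{33}L^{26}T$.

**Select:** A maximizer of (5).

---

## 4. Finite-Budget Near-Optimality

We first compare SCREEN with an arbitrary *rival*. A rival samples the scenarios of the same alternative from the same initial posterior. It may use an independent random element $U$, and it stops after $N\le T$ replications.

For the analysis, SCREEN and the rival read the same output sequences. In its first $t$ steps the rival can only read outputs of index at most $t$. Let $\mathcal G_t$ be the information of SCREEN at the end of phase $t$. When a phase is under discussion, $\alpha$ is the level of its last run and $D=1/\alpha\ge2$.

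The first lemma limits the effect of outputs that only the rival has read.

**Lemma 1.** Condition on $\mathcal G_t$, and suppose that phase $t$ was completed or timed out at a level $\alpha>\alpha_0$. Let $\tau\le t$ be a stopping time of the rival. Let $p_tR_\tau$ be the posterior probability of $A$ given $\mathcal G_t$ and the rival's information at time $\tau$.

(a) If $\tau\le t/D$, or if the phase was completed, then $\mathrm E(R_\tau-1)_+\le\zeta/2$.

(b) $\mathrm P(R_\tau<e^{-3D})\le\zeta/4$.

*Proof:* Every scenario last ended a run at level $\alpha$ or $\alpha/2$. This splits the scenarios into at most two groups, and $R_\tau$ is the product of the corresponding factors. Consider one group, with level $a$, and let $R'_s$ be its factor after $s$ steps of the rival. This is a martingale with $R'_0=1$.

Let $J'_d$ be the value function at level $a$ and price $2\nu$. When its run ended, scenario $d$ had $n_d\ge t$ or $c_d(n_d)\ge1-\nu/4$. Doubling the price increases (2) by at least $\nu$, so $J'_d(n_d)=1$.

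By (3), reading a further output of $d$ lowers the expectation of $(R'_s)^a\prod_e J'_e$ by at most $2\nu(R'_s)^a$. Here the product runs over the group and is evaluated at the combined data. Other steps leave this quantity unchanged. Since $J'_e\le1$ and $\mathrm E(R'_s)^a\le1$, we get $\mathrm E(R'_\tau)^a\ge1-2\nu n$ whenever $\tau\le n\le t$. Equivalently,

$$\mathrm E f_a(R'_\tau)\le 2\delta n/t,\qquad f_a(y)=1-y^a+a(y-1). \tag{6}$$

The function $(y^a-1)/a$ increases in $a$, so $f_a(y)\ge a(\sqrt y-1)^2$ for $a\le1/2$. In case (a), either $n=t/D$ and $a\ge1/(2D)$, or $n=t$ and $a=1/2$. Both give $\mathrm E(\sqrt{R'_\tau}-1)^2\le4\delta$, and hence $\mathrm E(1-R'_\tau)_+\le4\sqrt\delta$. Since $(1-yz)_+\le(1-y)_++(1-z)_+$,

$$\mathrm E(R_\tau-1)_+=\mathrm E(1-R_\tau)_+\le8\sqrt\delta=\zeta/2.$$

For (b), note that $y<e^{-1/a}$ implies $f_a(y)\ge1-e^{-1}-a\ge1/8$. By (6), each factor is below $e^{-1/a}$ with probability at most $16\delta$. The values of $1/a$ sum to at most $3D$, and $32\delta\le\zeta/4$. ∎

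The second lemma concerns outputs that only SCREEN has read. After a timeout, they are very likely to be strong evidence against $A$.

**Lemma 2.** Condition on the information of SCREEN at the start of phase $t$. Let $\tau\le t$ be a stopping time of the rival. Call a replication of the phase *new* if the rival has not read its output by time $\tau$. Let $Z$ be the product of the one-step ratios $r$ over the new replications. Then:

(a) $\mathrm P(\text{the phase times out and }Z>\zeta^2e^{-4D})\le\zeta/64$.

(b) The phase times out at level $\alpha_0$ with probability at most $\zeta/64$.

(c) If $t=T$, the phase times out with probability at most $\zeta^2$.

*Proof:* Reveal the rival's information at time $\tau$ first, and then the replications of the phase one at a time. Let $\bar s$ be their number, and let $Z_s$ be the product of ratios over the new ones among the first $s$. Then $Z_s$ is a nonnegative martingale with $Z_0=1$.

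For $s<\bar s$, let $a_s$ be the level of replication $s+1$. This sequence is nondecreasing. If that replication is new, let $\tilde J_s$ be the value $J_d(n_d)$ of its scenario just before it is taken. Otherwise let $\tilde J_s=1$. For $M\ge1$, define

$$\theta=\bar s\wedge\inf\{s:Z_s>M\},\qquad \Xi_s=(Z_s/M)^{a_s}\tilde J_s\,\mathbb I\{s<\theta\}.$$

Let $s<\theta$. If replication $s+1$ is not new, then $\Xi_{s+1}\le\Xi_s$.

Suppose it is new and is output $n+1$ of scenario $d$. If the run continues afterwards, the next replication is also new and $\tilde J_{s+1}=J_d(n+1)$. If the run stops by its own rule, then $J_d(n+1)\ge1-\nu/4$. If the phase is cut off, then $\Xi_{s+1}=0$. Raising the level cannot increase a power of a number in $[0,1]$. In all cases, therefore,

$$\Xi_{s+1}\le(Z_s/M)^{a_s}\,r^{a_s}\big(J_d(n+1)+\nu/4\big).$$

The run took this replication, so $c_d(n)\le J_d(n)+\nu/4$. By (3) and $\mathrm E r^{a_s}\le1$, the conditional mean of $\Xi_{s+1}$ is at most $\Xi_s-(\nu/2)(Z_s/M)^{a_s}$. Since $\Xi_0\le1$, summing gives

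$$\mathrm E\sum_{s<\theta:\ s+1\text{ new}}(Z_s/M)^{a_s}\le 2t/\delta. \tag{7}$$

For (a), take $M=192/\zeta$. By the inequalities of Ville and Markov, outside an event of probability $2/M$ we have $\sup_sZ_s\le M$ and the sum in (7) is at most $2Mt/\delta$. A phase that times out has at least $(K-1)t$ new replications. Hence some $s<\bar s$ satisfies

$$(Z_s/M)^{a_s}\le\frac{2M}{\delta(K-1)}\le\frac{e^{-4}\zeta}{M}.$$

The first such $s$ is a stopping time, so $Z\le MZ_s$ outside a further event of probability $1/M$. Since $1/a_s\ge D\ge2$,

$$Z\le M^2(e^{-4}\zeta/M)^D\le\zeta^2e^{-4D}.$$

The exceptional probability is at most $3/M=\zeta/64$.

For (b) and (c), take $\tau=0$ and let $p'$ be the probability of $A$ at the start of the phase. Then $p'Z_s$ is its current probability. A timeout at level $\alpha_0$ has $Z>1/(8B)\ge e^{-D}$, so (a) implies (b).

For (c), take $M=1/p'$, so that $\theta=\bar s$. Every term in (7) is at least $(T/(8B))^{1/2}\ge\zeta/3$. Thus $\mathrm E\bar s\le6T/(\delta\zeta)$, and $\mathrm P(\bar s\ge KT)\le6/(\delta\zeta K)\le\zeta^2$. ∎

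The next theorem shows that SCREEN learns almost as much about $A$ as any rival, at an expected cost proportional to $p$.

**Theorem 1.** The expected number of replications of SCREEN is at most $2(K+1)Bp$. If $\bar p$ and $\tilde p$ are the final posterior probabilities of $A$ under SCREEN and under any rival, then

$$\mathrm E\tilde p^{\,2}\le\mathrm E\bar p^{\,2}+C\zeta\,(p+\mathrm EN/T). \tag{8}$$

*Proof:* We proceed in five steps.

*Step 1: Cost.* Let $u_0=1/(Bp)$ and $u_t=t/(Bp_t)$ be the increments of $W$. The event that phase $2t$ starts is $\mathcal G_t$-measurable and implies $p_t>0$. Therefore

$$t\,\mathrm P(\text{phase }2t\text{ starts})=B\,\mathrm E\big[\mathbb I_A\,u_t\,\mathbb I\{\text{phase }2t\text{ starts}\}\big].$$

Likewise, $\mathrm P(\text{phase 1 starts})=B\,\mathrm E[\mathbb I_Au_0\mathbb I\{\text{phase 1 starts}\}]$. The increments that are followed by another phase sum to at most 1. Hence $\sum_t t\,\mathrm P(\text{phase }t\text{ starts})\le2Bp$. Phase $t$ uses at most $(K+1)t$ replications, which proves the cost bound.

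*Step 2: Reduction to events.* Let $\Gamma$ be an event determined by the rival's final information. Define a stopping time of the rival by $\kappa=N$ off $\Gamma$ and $\kappa=\infty$ on $\Gamma$. We will prove

$$\mathrm P(A\cap\Gamma)\le\mathrm E[\bar p\,\mathbb I_\Gamma]+C\zeta\big(p+\mathrm E[\kappa\wedge T]/T\big). \tag{9}$$

This suffices. Indeed, $\mathrm E[\kappa\wedge T]\le\mathrm EN+T\,\mathrm P(\Gamma)$. Take $\Gamma=\{\tilde p>y\}$ and integrate over $y\in(0,1)$. This gives

$$\mathrm E\tilde p^{\,2}\le\mathrm E[\bar p\tilde p]+C\zeta(2p+\mathrm EN/T),$$

and $2\bar p\tilde p\le\bar p^{\,2}+\tilde p^{\,2}$ yields (8).

The event $\{\kappa\ge1\}$ depends only on $U$, so $\mathrm P(A\cap\Gamma)\le p\,\mathrm E[\kappa\wedge T]$. This proves (9) when $p\le\zeta/T$. From now on, assume $p>\zeta/T$. Then $1/B\le\zeta p$ and $u_0\le1/2$.

*Step 3: One phase.* Put $\beta_t=\mathrm P(A\cap\Gamma\mid\mathcal G_t)/p_t$, with $0/0=0$. Let $S_t$ be the event that phase $t$ starts and $\beta_{t'}\ge\zeta$ for all earlier phases $t'$. Let

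$$H_t=S_t\cap\{p_t>t/(8B),\ \beta_t\ge\zeta\}.$$

Then $S_{2t}\subset H_t$. We claim that

$$\mathrm P(H_t)\le\frac18\mathrm P(S_t)+\frac4\zeta\mathrm P(\kappa>t)+\frac{32\zeta B}{t}\,\mathrm E\Big[\mathbb I_A\frac\kappa t\,\mathbb I\{\kappa\le t\}\Big]. \tag{10}$$

Let $H'_t$ be $H_t$ without the timeouts at level $\alpha_0$. By Lemma 2(b), $\mathrm P(H_t\setminus H'_t)\le(\zeta/64)\mathrm P(S_t)$.

On $H'_t$ we have $\mathrm P(\kappa>n\mid\mathcal G_t,A)\ge\beta_t\ge\zeta$ for every $n$. The ratio $R_\tau$ in Lemma 1 is the density of $\mathrm P(\cdot\mid\mathcal G_t,A)$ with respect to $\mathrm P(\cdot\mid\mathcal G_t)$ on the rival's information at time $\tau$. Apply Lemma 1(a) at time $\kappa\wedge t$ after a completed phase, and at time $\kappa\wedge\lfloor t/D\rfloor$ after a timeout. Together with Lemma 1(b), this gives

$$\begin{aligned}
\mathrm P(\kappa>t\mid\mathcal G_t)&\ge\zeta/2&&\text{after a completed phase},\\
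\mathrm P(\kappa>t/D,\ R_{\kappa\wedge t}\ge e^{-3D}\mid\mathcal G_t)&\ge\zeta/4&&\text{after a timeout}.
\end{aligned} \tag{11}$$

Now take $\tau=\kappa\wedge t$ in Lemma 2. Let $p^\circ$ be the posterior probability of $A$ given the rival's information at time $\tau$ and the information of SCREEN at the *start* of the phase. Then

$$p^\circ Z=p_tR_\tau,$$

because both sides equal the posterior probability after the two sets of data are pooled at the end of the phase.

Suppose that $H'_t$ holds with a timeout, that $t/D<\kappa\le t$, that $R_\tau\ge e^{-3D}$, and that $Z\le\zeta^2e^{-4D}$. Then

$$p^\circ\ge\frac{t}{8B}\cdot\frac{e^{D}}{\zeta^2}\ge\frac{t}{8B\zeta^2}\cdot\frac t\kappa .$$

By Markov's inequality and the definition of $p^\circ$, this has probability at most $(8B\zeta^2/t)\,\mathrm E[\mathbb I_A(\kappa/t)\mathbb I\{\kappa\le t\}]$. Combining this with (11) and Lemma 2(a),

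$$\frac\zeta4\mathrm P(H'_t)\le\mathrm P(\kappa>t)+\frac{\zeta}{64}\mathrm P(S_t)+\frac{8B\zeta^2}{t}\,\mathrm E\Big[\mathbb I_A\frac\kappa t\,\mathbb I\{\kappa\le t\}\Big].$$

Since $1/16+\zeta/64\le1/8$, claim (10) follows.

*Step 4: Summing over phases.* Let $\Theta=\sum_t(t/B)\mathrm P(S_t)$. Over dyadic $t\le T$,

$$\sum_t t\,\mathbb I\{\kappa>t\}\le2(\kappa\wedge T),\qquad \sum_t\frac\kappa t\,\mathbb I\{\kappa\le t\}\le2.$$

Multiply (10) by $2t/B$, sum over $t$, and use $S_{2t}\subset H_t$. This gives

$$\Theta\le\frac1B+\frac\Theta4+\frac{16}{\zeta B}\mathrm E[\kappa\wedge T]+128\zeta p.$$

Therefore $\Theta\le C\zeta(p+\mathrm E[\kappa\wedge T]/T)$.

*Step 5: Proof of (9).* Four cases cover $A\cap\Gamma$.

(i) Some phase ends with $\beta_t<\zeta$. Conditioning on the first such phase bounds the contribution by $\zeta p$.

(ii) Case (i) fails and $W$ exceeds 1 at some point. This includes every cutoff. Then $\sum_t\min\{u_t,1\}\mathbb I_{S_t}\ge1/2$. Since $\mathrm E[\mathbb I_A\min\{u_t,1\}\mathbb I_{S_t}]\le(t/B)\mathrm P(S_t)$, the contribution is at most $2\Theta$.

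(iii) $S_T$ holds and phase $T$ times out. By Lemma 2(c), the contribution is at most $\zeta^2\mathrm P(S_T)=(T/B)\mathrm P(S_T)\le\Theta$.

(iv) Phase $T$ is completed. Since $\Gamma=\{\kappa>T\}$, Lemma 1(a) gives $\beta_T\le\mathrm P(\Gamma\mid\mathcal G_T)+\zeta/2$. The contribution is at most $\mathrm E[\bar p\,\mathbb I_\Gamma]+\zeta p/2$.

Adding the four bounds proves (9). ∎

We can now prove the main result.

**Theorem 2.** Under Assumptions 1 and 2, RMA uses at most $2^{33}L^{26}T$ replications, and its PCS is at least $V^*(T)-C/L$. Consequently, for every integer $T\ge1$ and every $\varepsilon\in(0,1)$, it attains PCS at least $V^*(T)-\varepsilon$ with at most $C\varepsilon^{-26}T$ replications.

*Proof:* We first analyze RMA without its budget limit.

*Step 1: Thresholds.* Independence and (4) give

$$\sum_{\ell=1}^{L-1}\sum_i\mathrm P(v_i\ge x_\ell)\le-\sum_{\ell=1}^{L-1}\log F(x_\ell)\le2\sum_{\ell=1}^{L}\log\frac{3L}{2\ell}\le3L. \tag{12}$$

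Set $x_L=\infty$. Conditional on $\max_iv_i<x_{\ell+1}$, the events $\{v_i\ge x_\ell\}$ are independent. Their probabilities sum to at most $\log(F(x_{\ell+1})/F(x_\ell))\le5/\ell$. If $\hat Y\ne Y$, then two alternatives share the largest $b_i$. Hence

$$\mathrm P(\hat Y\ne Y)\le F(x_1)+\sum_{\ell=1}^{L-1}F(x_{\ell+1})\frac{25}{2\ell^2}\le\frac CL. \tag{13}$$

*Step 2: Effect of one replication.* A replication of alternative $i$ changes only the numbers $p_{i,\ell}$. Let $Q_b$ be the law of $\hat Y$ when $b_i$ is set to $b$ and the other alternatives have their current posteriors. Then

$$w=Q_0+\sum_{\ell=1}^{L-1}p_{i,\ell}(Q_\ell-Q_{\ell-1}).$$

Increasing $b_i$ can only change $\hat Y$ to $i$, so $\sum_\ell\|Q_\ell-Q_{\ell-1}\|_1\le2$. The increments caused by the replication therefore satisfy

$$\|\Delta w\|_2^2\le4\sum_\ell(\Delta p_{i,\ell})^2. \tag{14}$$

*Step 3: Comparison with an arbitrary policy.* Use the superscript $(j)$ for posteriors after $j$ rounds, and set

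$$\Psi_j=\sum_i\sum_{\ell=1}^{L-1}\mathrm E\big(p^{(j)}_{i,\ell}\big)^2.$$

By (12), $0\le\Psi_j\le3L$. Hence some $j<L^3$ has $\Psi_{j+1}-\Psi_j\le3/L^2$.

Take any policy with budget $T$ and selection $I$. Run it on the same output sequences, from their beginning, after round $j$. It reads $N_i$ previously unread outputs of alternative $i$, and $\sum_iN_i\le T$. Let $\tilde p_{i,\ell}$ and $\tilde w$ be the posteriors given its data and the first $j$ rounds.

Conditional on the first $j$ rounds, its further sampling of alternative $i$ is a rival. The element $U$ consists of its own randomization and the unread outputs of the other alternatives. Apply Theorem 1 to each call in round $j+1$. Pooling the outputs can only increase the second moment of a posterior probability, so

$$\sum_{i,\ell}\mathrm E\tilde p_{i,\ell}^{\,2}\le\Psi_{j+1}+C\zeta(3L+L)\le\Psi_j+C/L^2.$$

Martingale increments are orthogonal, so (14) yields $\mathrm E\|\tilde w-w^{(j)}\|_2^2\le C/L^2$. It follows that

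$$\mathrm P(I=\hat Y)=\mathrm E\tilde w(I)\le\mathrm E\max_iw^{(j)}(i)+\frac CL\le\mathrm E\max_iw^{(L^3)}(i)+\frac CL .$$

The last expectation is the probability that RMA selects $\hat Y$. Use (13) for both policies and take the supremum in (1). The PCS without the budget limit is then at least $V^*(T)-C/L$.

*Step 4: Budget.* By Theorem 1 and (12), the expected number of requests is at most

$$L^3\cdot2(K+1)B\cdot3L\le2^{33}L^{25}T.$$

The budget limit therefore intervenes with probability at most $1/L$. For the final statement, round $T$ up to a power of two and take $L=\lceil C/\varepsilon\rceil$. ∎

Neither $T$ nor $\varepsilon$ has to be known in advance.

**Theorem 3.** There is one allocation policy with the following property. If it is stopped after $n$ replications and selects the alternative most likely to be best, then for all $n,T\ge1$,

$$\mathrm{PCS}\ge V^*(T)-C\,(T/n)^{1/27}.$$

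*Proof:* In stage $j=27,28,\dots$, run RMA with parameters $L=2^b$ and $T=2^{j-27b}$ for each integer $1\le b\le j/27$. Each copy starts from the prior and reuses stored outputs. The stages up to $j$ use at most $2^{34+j}$ replications.

Given $n$ and $T$, put $j=\lfloor\log_2n\rfloor-34$ and $b=\lfloor(j-\lceil\log_2T\rceil)/27\rfloor$. If $b\ge1$, a finished copy has PCS at least $V^*(T)-C2^{-b}$. The Bayes selection based on all the data does at least as well, and $2^{-b}\le C(T/n)^{1/27}$. If $b<1$, the claim is trivial for large $C$. ∎

## 5. Examples

RMA evaluates (2) once per request and at most once more per run. It therefore makes at most $\mathrm{poly}(L)\,(T+km\log^2(2T))$ evaluations, and each concerns a single pair. We count arithmetic operations and evaluations of standard special functions as unit steps.

**Proposition 1.** Suppose that each pair has Bernoulli outputs with a beta prior, or Gaussian outputs of known variance with a Gaussian prior. Then, after the $L-1$ one-dimensional searches in (4), RMA runs in time polynomial in $k$, $m$, $T$ and $L$.

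*Proof:* In the Bernoulli case, (3) is a backward induction on $O(t^2)$ states.

In the Gaussian case, let $y$ be the posterior mean and $s_n$ the posterior standard deviation after $n$ outputs. Put $g_n(y)=\Phi((y-x)/s_n)^\alpha$, where $\Phi$ is the standard normal distribution function. The function $h_n=g_nJ_d(n)$ satisfies $h_t=g_t$ and

$$h_n(y)=\min\Big\{g_n(y),\ \nu g_n(y)+\mathrm E\,h_{n+1}\big(y+\xi\sqrt{s_n^2-s_{n+1}^2}\big)\Big\},\qquad\xi\sim N(0,1).$$

SCREEN evaluates (2) only when $q_d(n)>1/(8B)$. It therefore suffices to approximate $h_1,\dots,h_t$ uniformly within $\eta=\nu/(32B)$.

The function $\Phi^\alpha$ is 1-Lipschitz and $\nu t\le1$, so each $h_n$ is $(2/s_t)$-Lipschitz. Also $q_d(n)\le h_n\le q_d(n)^\alpha$. Hence, for $n\ge1$, $h_n$ is within $\eta/t$ of 0 or 1 outside the interval

$$|y-x|\le s_1\sqrt{2\log(t/\eta)/\alpha}.$$

Since $s_1\le\sqrt t\,s_t$, a grid of spacing $\eta s_t/(2t)$ on this interval has polynomial size. Gaussian expectations of step functions are finite sums of values of $\Phi$. Each of the $t$ backward steps adds an error of at most $\eta/t$. ∎

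The one-step-ahead policy does not satisfy Theorem 2 with any constant budget factor.

**Proposition 2.** Consider RAODA with known variances and a fixed initial sample size $n_0$. There are Gaussian instances indexed by $T$, with $k=3$ and $m=1$, such that the following holds for all large $T$. The optimum satisfies $V^*(T)>0.74$, while RAODA has PCS below $0.47$ at every budget up to $T^{3/2}$.

*Proof:* Let all sampling variances be 1, put $h=0.1$, and take

$$\mu_1\sim N(h/T,\,T^{-2}),\qquad\mu_2\sim N(0,\,T^{-2}),\qquad\mu_3\sim N(-hT^{-1/4},\,T^{-1/2}).$$

Spending $T$ replications on alternative 3 determines whether it is best, with probability tending to one. Selecting alternative 1 otherwise gives limiting PCS $\Phi(-h)+\Phi(h)\Phi(h/\sqrt2)>0.74$.

While alternative 1 has the largest posterior mean, let $\rho_j$ be the squared difference between the posterior means of 1 and $j$, divided by the sum of their posterior variances. RAODA samples the alternative whose one-step variance reduction makes $\min\{\rho_2,\rho_3\}$ largest. If $0<\rho_2<\rho_3$, sampling alternative 2 increases this minimum and sampling alternative 3 does not.

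With at most $T^{3/2}$ replications of alternatives 1 and 2, and $n_0$ of alternative 3, all posterior variances change by factors $1+o(1)$. By Doob's inequality, each posterior mean moves by $o(1)$ prior standard deviations, uniformly in time and in probability. Thus, with probability tending to one, $\rho_2=h^2/2+o(1)$ and $\rho_3=h^2+o(1)$ throughout, and alternative 3 is never sampled again. The largest posterior probability of being best then tends to $\Phi(-h)<0.47$. ∎

## 6. Conclusions

The $km$-component Bellman equation of robust R&S can be replaced by one-pair stopping problems. The price is $\varepsilon$ in PCS and a budget factor that depends only on $\varepsilon$. This holds at every finite budget and needs no parametric assumption on the priors or outputs.

The result has two limitations. The constants and the exponent 26 are large and have not been optimized, and we make no claim about the empirical performance of RMA. The loss is also additive, so the theorem does not describe very small error probabilities. It remains open whether a polynomial-time policy for the robust problem can attain $V^*(T)-\varepsilon$ with exactly $T$ replications.
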